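\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Pol}{\mathrm{Pol}}

\begin{document}

\title{An Elementary Diagonalization of Random Transpositions on Contingency Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Random transpositions define a Markov chain on the contingency tables with given margins, reversible for the Fisher-Yates distribution. Simper's theorem gives the eigenvalues of this chain, expresses their multiplicities through products of Kostka numbers, and provides an eigenbasis of orthogonal polynomials. This paper proves the theorem for all margins, from first principles and without representation theory. The proof considers tables obtained by splitting the data into groups and shuffling each group separately. One relation among these partial shuffles yields both the eigenvalues and a basis in which the chain is triangular. Gram-Schmidt then produces the eigenfunctions, together with their exact degrees.
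\end{abstract}

\section{Introduction}

A contingency table summarizes $n$ observations, each carrying a row label and a column label, by counting how often each pair of labels occurs. For partitions $\lambda = (\lambda_1, \dots, \lambda_I)$ and $\mu = (\mu_1, \dots, \mu_J)$ of $n$, write $\T_{\lambda,\mu}$ for the set of such tables with row sums $\lambda$ and column sums $\mu$. Matching the row labels to the column labels uniformly at random gives the \emph{Fisher-Yates} distribution
\begin{equation} \label{eqn: FY}
\pi(T) = \frac{\prod_i \lambda_i! \, \prod_j \mu_j!}{n! \, \prod_{i,j} T_{ij}!}, \qquad T \in \T_{\lambda,\mu}.
\end{equation}

Simper \cite{simper} studied the chain that repeatedly exchanges the row labels of two random observations, and obtained its spectrum from the representation theory of $S_n$. The aim here is to reach the same theorem directly, using only counting and linear algebra.

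The idea is to split the observations into groups of sizes $\rho_1 \ge \rho_2 \ge \cdots$ and shuffle the row labels inside each group. A swap within a group then has no effect. A swap between groups is a step of the Fisher-Yates shuffling algorithm: inserting one more label into a shuffled group by a random swap makes a larger shuffled group. So if the partial shuffles are listed with larger groups first, the chain acts triangularly, and the diagonal entries can be read off.

The rest of this section fixes notation, states the theorem, and compares the proof with earlier work.

\subsection{Contingency Tables as Pairs of Words}

Let $[n] = \{1, \dots, n\}$. Throughout, $u : [n] \to [I]$ is a word of \emph{weight} $\lambda$, meaning that it uses the letter $i$ exactly $\lambda_i$ times, and $v : [n] \to [J]$ is a word of weight $\mu$. Observation $a$ has labels $(u(a), v(a))$, and the resulting table is
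\[
T^{u,v}_{ij} = \#\{ a \in [n] : u(a) = i, \ v(a) = j \}.
\]
Every table in $\T_{\lambda,\mu}$ arises this way. For $\sigma \in S_n$ write $u\sigma$ for $u \circ \sigma$. Two pairs of words give the same table exactly when they differ by renumbering the observations:
\begin{equation} \label{eqn: relabel}
T^{u\sigma, v\sigma} = T^{u,v}.
\end{equation}

\subsection{Markov Chain and Main Results}

\begin{definition} \label{def: chain}
The \emph{random transpositions chain} $P$ moves from $T^{u,v}$ to $T^{u(ab),v}$, where $a, b \in [n]$ are independent and uniform. Here $(ab)$ is a transposition, or the identity if $a = b$.
\end{definition}

By \eqref{eqn: relabel}, the transition probabilities depend only on the table. For $i \neq k$ and $j \neq l$, the entries $(i,j), (k,l)$ go down by one and the entries $(i,l), (k,j)$ go up by one with probability $2T_{ij}T_{kl}/n^2$. This is the chain of \cite{simper}.

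For a partition $\rho = (\rho_1, \dots, \rho_k)$ of $n$, put
\begin{equation} \label{eqn: beta}
\begin{aligned}
\beta_\rho &= \frac{1}{n} + \frac{1}{n^2} \sum_{r=1}^k \big[ (\rho_r - r)(\rho_r - r + 1) - r(r-1) \big] \\
&= \frac{1}{n^2} \sum_{r=1}^k \big[ \rho_r^2 - 2(r-1)\rho_r \big].
\end{aligned}
\end{equation}
Let $m_\rho^\lambda$ be the Kostka number of shape $\rho$ and weight $\lambda$. Kostka numbers and orthogonal polynomials are defined in Section \ref{sec: background}.

\begin{theorem} \label{thm: main}
Let $\lambda, \mu$ be any partitions of $n$. There is an orthonormal basis of $\ell^2(\pi)$, divided into possibly empty sets $\mathcal{B}_\rho$ indexed by the partitions $\rho$ of $n$, with the following properties.
\begin{enumerate}[(a)]
\item Every $q \in \mathcal{B}_\rho$ satisfies $Pq = \beta_\rho q$.
\item The set $\mathcal{B}_\rho$ has $m_\rho^\lambda \cdot m_\rho^\mu$ elements.
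\item Every $q \in \mathcal{B}_\rho$ is an orthogonal polynomial for the Fisher-Yates distribution, of degree exactly $n - \rho_1$.
\end{enumerate}
\end{theorem}

This is Theorem 1.6 of \cite{simper}, with the degree in (c) added.

\begin{remark} \label{remark: reading}
Different partitions can give the same eigenvalue, as in $\beta_{(4,1,1)} = \beta_{(3,3)}$, and then their multiplicities add. Also, one degree can carry several eigenvalues, as in $\beta_{(n-2,2)} \neq \beta_{(n-2,1,1)}$. For general margins, therefore, not every eigenfunction is an orthogonal polynomial and not every orthogonal polynomial is an eigenfunction. This is why (c) is a statement about a basis.
\end{remark}

\subsection{Related Work}

The proof of (a) and (b) in \cite{simper} combines three results about the irreducible representations of $S_n$. These are the decomposition of a double coset chain \cite{DRS}, Frobenius's formula for the character of a transposition as used in \cite{DS}, and Young's rule \cite{james}. Part (c) is argued separately, by checking a criterion of Khare and Zhou \cite{KZ} on the powers of a single entry. That criterion gives one eigenvalue per degree, so by Remark \ref{remark: reading} it does not apply as it stands to general margins.

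The proof below uses none of these results, and it never constructs an irreducible representation. Frobenius's formula is replaced by Lemma \ref{lem: eigenvalue}. Young's rule is replaced by Lemma \ref{lem: span} and a classical count, which is also proved. The same basis then gives (c).

The basis itself is known in algebra. Up to scalars, its elements correspond to Green's standard codeterminants in the Schur algebra \cite{green}; see also \cite{DJM}. For $\lambda = \mu = (1^n)$ it is Murphy's basis \cite{murphy}, on which the Jucys-Murphy elements are known to act triangularly. Woodcock \cite{woodcock} gave a straightening rule for codeterminants, and Kleshchev and Muth \cite{KM} obtain such bases by straightening and then counting, as is done here. The set of boxes in Lemma \ref{lem: span} is the one from the classical Garnir relations \cite{james}, with rows in place of columns. What this paper contributes is the short route. Over the reals, one relation with positive coefficients (Lemma \ref{lem: relation}) gives both the eigenvalues and the straightening, and the hook shapes turn out to be falling factorials in the entries of the table.

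Forsstr\"om and Jonasson \cite{FJ} gave an elementary derivation of the spectrum of the exclusion process on the complete graph, which is the case $\lambda = (n-k,k)$, $\mu = (1^n)$. For random transpositions on $S_n$ their method gives a set containing the spectrum. Oh and Rhoades \cite{OR} found the dimension of the space of polynomials of each degree on $\T_{\lambda,\mu}$, using orbit harmonics. The degrees in Theorem \ref{thm: main}(c) agree with their formula.

\subsection{Outline}

Section \ref{sec: background} gives the definitions and proves two standard facts: the chain is reversible, and tables are equinumerous with pairs of tableaux. A reader who knows these can go to Section \ref{sec: ev}, which proves Theorem \ref{thm: main}. Section \ref{sec: future} notes what the proof leaves open.

\section{Background} \label{sec: background}

\subsection{Fisher-Yates Distribution}

Let $\ell^2(\pi)$ be the space of real functions on $\T_{\lambda,\mu}$, with inner product $\langle f, g \rangle = \sum_T f(T) g(T) \pi(T)$. The chain acts on it by $Pf(T) = \sum_{T'} P(T,T') f(T')$.

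\begin{lemma} \label{lem: FY}
If $v$ is fixed and $u$ is uniform, then $T^{u,v}$ has distribution $\pi$. The operator $P$ is self-adjoint on $\ell^2(\pi)$.
\end{lemma}

\begin{proof}
There are $n!/\prod_i \lambda_i!$ words $u$. Choosing the letters of $u$ on each set $v^{-1}(j)$ shows that $\prod_j \mu_j! / \prod_{i,j} T_{ij}!$ of them give the table $T$. The ratio is \eqref{eqn: FY}. For uniform $u$, the pair $(u, u(ab))$ is exchangeable, so $\pi(T)P(T,T')$ is symmetric in $T$ and $T'$.
\end{proof}

\subsection{Orthogonal Polynomials}

Let $\Pol_d \subseteq \ell^2(\pi)$ consist of the functions given by polynomials of total degree at most $d$ in the entries $T_{ij}$, and let $\Pol_{-1} = \{0\}$. An \emph{orthogonal polynomial of degree $d$} is a non-zero element of $\Pol_d$ that is orthogonal to $\Pol_{d-1}$.

Write $x_{[m]} = x(x-1)\cdots(x-m+1)$. For an $I \times J$ array $Y$ of non-negative integers with sum $|Y|$, define
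\begin{equation} \label{eqn: falling}
F_Y(T) = \prod_{i,j} (T_{ij})_{[Y_{ij}]}.
\end{equation}
This is the monomial $\prod_{i,j} T_{ij}^{Y_{ij}}$ plus terms of lower degree, so the $F_Y$ with $|Y| \le d$ span $\Pol_d$. Note that $F_Y(T) = 0$ unless $T \ge Y$ entrywise.

\subsection{Kostka Numbers}

Given a partition $\rho = (\rho_1, \dots, \rho_k)$ of $n$, cut $[n]$ into consecutive intervals $R_1, \dots, R_k$ of lengths $\rho_1, \dots, \rho_k$, and stack them as the left-justified rows of a Young diagram. A word is then a filling of the diagram. It is \emph{semistandard} of shape $\rho$ if its letters increase weakly along rows and strictly down columns. The \emph{Kostka number} $m_\rho^\lambda$ counts the semistandard words of shape $\rho$ and weight $\lambda$.

The next identity is the usual consequence of the Robinson-Schensted-Knuth correspondence \cite{knuth}. For completeness we give the short proof by Fomin's operators \cite{fomin}; the reflection in it is the toggle described in \cite{hopkins}.

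\begin{lemma} \label{lem: count}
$|\T_{\lambda,\mu}| = \sum_\rho m_\rho^\lambda \, m_\rho^\mu$.
\end{lemma}

\begin{proof}
For partitions padded with zeros, write $\kappa \prec \gamma$ if $\gamma_1 \ge \kappa_1 \ge \gamma_2 \ge \kappa_2 \ge \cdots$, and let $|\gamma| = \sum_r \gamma_r$. On formal sums of partitions define
\[
U_x \kappa = \sum_{\gamma \succ \kappa} x^{|\gamma| - |\kappa|} \gamma, \qquad D_y \kappa = \sum_{\delta \prec \kappa} y^{|\kappa| - |\delta|} \delta.
\]
Recording the shape occupied by the letters $\le i$, for each $i$, turns a semistandard word into a $\prec$-chain from $\emptyset$ to $\rho$, and conversely. Hence $\sum_\rho m_\rho^\lambda m_\rho^\mu$ is the coefficient of $\prod_i x_i^{\lambda_i} \prod_j y_j^{\mu_j} \cdot \emptyset$ in
\[
D_{y_1} \cdots D_{y_J} U_{x_I} \cdots U_{x_1} \emptyset.
\]

We claim that $D_y U_x = (1 - xy)^{-1} U_x D_y$. Fix partitions $\kappa, \nu$, and put $M_r = \max(\kappa_r, \nu_r)$ and $L_r = \min(\kappa_r, \nu_r)$. Then
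\begin{align*}
\kappa \prec \gamma \succ \nu &\iff \gamma_1 \ge M_1 \text{ and } M_{r+1} \le \gamma_{r+1} \le L_r \text{ for all } r \ge 1, \\
\kappa \succ \delta \prec \nu &\iff M_{r+1} \le \delta_r \le L_r \text{ for all } r \ge 1.
\end{align*}
So $t = \gamma_1 - M_1$ and $\delta_r = M_{r+1} + L_r - \gamma_{r+1}$ define a bijection $\gamma \leftrightarrow (\delta, t)$ with $t \ge 0$, and $|\gamma| + |\delta| = |\kappa| + |\nu| + t$. The term of $\gamma$ in the coefficient of $\nu$ in $D_y U_x \kappa$ is thus $(xy)^t$ times the term of $\delta$ in the coefficient of $\nu$ in $U_x D_y \kappa$. Summing proves the claim.

Now move every $D$ to the right of every $U$. Since $D_y \emptyset = \emptyset$, the coefficient of $\emptyset$ is $\prod_{i,j} (1 - x_i y_j)^{-1}$. In this product the coefficient of $\prod_i x_i^{\lambda_i} \prod_j y_j^{\mu_j}$ is $|\T_{\lambda,\mu}|$.
\end{proof}

\section{Eigenvalues and Eigenfunctions} \label{sec: ev}

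\subsection{Partial Shuffles}

Let $[u,v] \in \ell^2(\pi)$ be the function equal to $1/\pi(T^{u,v})$ at $T^{u,v}$ and zero elsewhere. Then $\langle f, [u,v] \rangle = f(T^{u,v})$ for all $f$. Since $P$ is self-adjoint, $\langle f, P[u,v] \rangle = Pf(T^{u,v})$, and so
\begin{equation} \label{eqn: step}
P[u,v] = \frac{1}{n^2} \sum_{a,b \in [n]} [u(ab), v].
\end{equation}

For $B \subseteq [n]$, let $S(B)$ be the group of permutations fixing every point outside $B$. Let $S_\rho = S(R_1) \times \cdots \times S(R_k)$, and define the \emph{partial shuffle} of shape $\rho$ by
\begin{equation} \label{eqn: shuffle}
[u,v]_\rho = \sum_{h \in S_\rho} [uh, v] = \sum_{h \in S_\rho} [u, vh].
\end{equation}
The two sums agree by \eqref{eqn: relabel}. Up to a constant, this is the density with respect to $\pi$ of the table obtained by shuffling each row of the diagram. It does not change when the letters of $u$, or of $v$, are rearranged within rows.

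Order the partitions of $n$ lexicographically, so that $(n)$ is the largest. Let $W_\rho$ be the span of all partial shuffles of shapes $\tau > \rho$.

\begin{lemma} \label{lem: relation}
If $B \subseteq R_r \cup \cdots \cup R_k$ has $\rho_r + 1$ elements, then
\[
\sum_{g \in S(B)} [ug, v]_\rho \in W_\rho.
\]
By symmetry, the same holds with $g$ applied to $v$.
\end{lemma}

\begin{proof}
Let $G = S(R_1) \times \cdots \times S(R_{r-1}) \times S(B)$. The first $r-1$ factors only rearrange letters within rows, so the sum in question is a positive multiple of
\[
\sum_{g \in G} [ug, v]_\rho = \sum_{h \in S_\rho} \Big( \sum_{g \in G} [ug, vh] \Big).
\]
Let $\tau$ be the partition of $n$ obtained by sorting $(\rho_1, \dots, \rho_{r-1}, \rho_r + 1, 1, \dots, 1)$. Then $\tau > \rho$, and $G = \sigma S_\tau \sigma^{-1}$ for some $\sigma \in S_n$. By \eqref{eqn: relabel}, the inner sum is $[u\sigma, vh\sigma]_\tau \in W_\rho$.
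\end{proof}

\subsection{Eigenvalues and Multiplicities}

The eigenvalues come from taking $B$ to be a row together with one lower box.

\begin{lemma} \label{lem: eigenvalue}
For all $u, v$ and $\rho$, we have $P[u,v]_\rho \equiv \beta_\rho [u,v]_\rho \pmod{W_\rho}$.
\end{lemma}

\begin{proof}
Applying \eqref{eqn: step} to the second sum in \eqref{eqn: shuffle} gives
\[
n^2 P[u,v]_\rho = \sum_{a,b \in [n]} [u(ab), v]_\rho.
\]
Each of the $\sum_r \rho_r^2$ pairs $(a,b)$ lying in one row contributes $[u,v]_\rho$.

Now fix a row $r$ and a box $b$ in a lower row, and let $B = R_r \cup \{b\}$. Each element of $S(B)$ is uniquely $(ab)h$ with $a \in B$ and $h \in S(R_r)$. The terms with $a = b$ equal $[u,v]_\rho$, so Lemma \ref{lem: relation} says
\[
\sum_{a \in R_r} [u(ab), v]_\rho \equiv -[u,v]_\rho \pmod{W_\rho}.
\]
There are $\sum_s (s-1)\rho_s$ choices of $(r,b)$, and the pairs with $a$ below $b$ contribute the same amount again. The total coefficient is $n^2 \beta_\rho$, by \eqref{eqn: beta}.
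\end{proof}

Call $[u,v]_\rho$ \emph{semistandard} if $u$ and $v$ are both semistandard of shape $\rho$. The multiplicities come from taking $B$ to straddle two consecutive rows.

\begin{lemma} \label{lem: span}
Every $[u,v]_\rho$ is a linear combination of semistandard partial shuffles of shapes $\tau \ge \rho$.
\end{lemma}

\begin{proof}
By downward induction on $\rho$, we may work modulo $W_\rho$. Put $w(u) = \sum_r \sum_{a \in R_r} r \, u(a)$, and use downward induction on $w(u) + w(v)$, which takes finitely many values.

Sort each row of $u$ and of $v$ into increasing order. This changes neither $[u,v]_\rho$ nor $w(u) + w(v)$. If both words are now semistandard, we are done. Otherwise one of them, say $u$, has a column $c$ in which the letter in some row $r$ is at least the letter in row $r+1$. Let $B$ consist of the boxes of row $r$ in columns $\ge c$ and the boxes of row $r+1$ in columns $\le c$. For $c = 2$ these are the starred boxes:
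\[
\begin{matrix} \cdot & * & * & * \\ * & * & \cdot & \end{matrix}
\]
Then $|B| = \rho_r + 1$, and the lower part of $B$ holds the $c$ smallest letters in $B$. So each $g \in S(B)$ falls into one of two cases.
\begin{itemize}
\item The lower part keeps the same multiset of letters. Then $[ug,v]_\rho = [u,v]_\rho$.
\item The sum of the letters in the lower part increases. Then $w(ug) > w(u)$.
\end{itemize}
The identity is in the first case. Hence Lemma \ref{lem: relation} expresses a positive multiple of $[u,v]_\rho$, modulo $W_\rho$, by terms covered by the induction.
\end{proof}

\subsection{Orthogonal Polynomials}

\begin{lemma} \label{lem: degree}
For $0 \le d < n$, the partial shuffles of shapes $\rho$ with $\rho_1 \ge n - d$ span $\Pol_d$.
\end{lemma}

\begin{proof}
Splitting $S_\rho$ into cosets of $S(R_1)$ writes $[u,v]_\rho$ as a sum of partial shuffles of shape $(\rho_1, 1, \dots, 1)$. So it is enough to consider the hooks $\rho = (n-e, 1^e)$ with $e \le d$.

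For such a hook, let $Y$ be the table of the last $e$ observations, and let $h \in S_\rho$ be uniform. The count in Lemma \ref{lem: FY}, applied to the first $n-e$ observations, shows that the probability of $T^{uh,v} = T$ is proportional to $1/\prod_{i,j} (T_{ij} - Y_{ij})!$ for $T \ge Y$, and is zero otherwise. Dividing by $\pi(T)$ shows that $[u,v]_\rho$ is a positive multiple of the function $F_Y$ in \eqref{eqn: falling}.

Conversely, let $|Y| \le d$. If $Y \le T$ for some $T \in \T_{\lambda,\mu}$, then $F_Y$ arises as above, by listing the observations of $T$ with those of $Y$ last. If there is no such $T$, then $F_Y = 0$. Since the $F_Y$ with $|Y| \le d$ span $\Pol_d$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main}]
List the semistandard partial shuffles as $f_1, \dots, f_N$, with larger shapes first. There are $m_\rho^\lambda m_\rho^\mu$ of shape $\rho$, so $N = \dim \ell^2(\pi)$ by Lemma \ref{lem: count}. The functions $[u,v] = [u,v]_{(1^n)}$ span $\ell^2(\pi)$, so the $f_i$ span it by Lemma \ref{lem: span}. They are therefore a basis.

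Let $V_i$ be the span of $f_1, \dots, f_i$, with $V_0 = \{0\}$. Gram-Schmidt gives an orthonormal basis $q_1, \dots, q_N$ with $q_i \in V_i$ and $q_i \perp V_{i-1}$. Put $q_i$ in $\mathcal{B}_\rho$ when $f_i$ has shape $\rho$. This gives (b).

Let $f_i$ have shape $\rho$. By Lemma \ref{lem: span}, $W_\rho \subseteq V_{i-1}$, so Lemma \ref{lem: eigenvalue} gives $(P - \beta_\rho) f_i \in V_{i-1}$. As this holds for each $i$, every $V_i$ is invariant under $P$, and $(P - \beta_\rho) q_i \in V_{i-1}$. Since $P$ is self-adjoint, it also preserves $V_{i-1}^\perp$, which contains $q_i$. So $(P - \beta_\rho) q_i$ lies in both $V_{i-1}$ and $V_{i-1}^\perp$, and is zero. This gives (a).

Finally, let $d = n - \rho_1$. By Lemma \ref{lem: degree},
\[
\Pol_{d-1} \subseteq W_\rho \subseteq V_{i-1} \subseteq V_i \subseteq \Pol_d.
\]
So $q_i$ lies in $\Pol_d$ and is orthogonal to $\Pol_{d-1}$. This gives (c).
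\end{proof}

\begin{example}
Let $n \ge 4$, $i \neq k$ and $j \neq l$. When the observations outside the first row of the diagram are $(i,j)$, or $(i,j)$ and $(k,l)$, the partial shuffles are as follows.
\[
\begin{array}{c|c|c}
\rho & [u,v]_\rho \text{ up to a constant} & \beta_\rho \\ \hline
(n-1,1) & T_{ij} & 1 - 2/n \\
(n-2,2) & T_{ij}T_{kl} + T_{il}T_{kj} & (1 - 2/n)^2 \\
(n-2,1,1) & T_{ij}T_{kl} & 1 - 4/n
\end{array}
\]
The first two lines give the leading terms of linear and quadratic eigenfunctions that are found by direct calculation in \cite[Section 3.2]{simper}. The third line is the second eigenvalue of degree two, which occurs when $I, J \ge 3$.
\end{example}

\begin{remark}
For a two-rowed table, with $\lambda = (n-k,k)$, the Kostka number $m_\rho^\lambda$ is $1$ for $\rho = (n-d,d)$ with $d \le k$, and is $0$ otherwise. Each degree then carries a single eigenvalue. So in this case every orthogonal polynomial of degree $d$ is an eigenfunction, with eigenvalue $1 - 2d(n+1-d)/n^2$.
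\end{remark}

\section{Further Directions} \label{sec: future}

The functions $f_i$ are explicit, but the eigenfunctions $q_i$ are obtained here by Gram-Schmidt and not by a closed formula. Bounding the distance to stationarity from a given table $T$ calls for estimates of $\sum_{q \in \mathcal{B}_\rho} q(T)^2$. It would be useful to know whether the description by partial shuffles gives such estimates for general margins.

\end{document}
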